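# Exact Instability Radius of Discrete-Time Systems under Periodic Perturbations: Resonance at Rational Peak Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable discrete-time plant $g$ cannot be stabilized by a causal perturbation of gain below $1/\|g\|_{L_\infty}$. We ask when this bound is exact if the perturbation may vary with time. Consider a real scalar plant with a unique peak-gain frequency $\omega_p\in(0,\pi)$, whose unstable poles share one modulus. If $\omega_p/\pi$ is irrational, the bound is exact if and only if the phase change rate at the peak is at least $\varrho=|\sin\theta_g(\omega_p)/\sin\omega_p|$, the threshold known from the time-invariant theory. If $\omega_p=k\pi/q$ in lowest terms, the threshold drops to exactly $\varrho\cos(\pi/q)$. Necessity holds for arbitrary unstable poles and for nonlinear perturbations. Near a nondegenerate rational peak whose phase change rate lies strictly between the two thresholds, the radius leaves the bound quadratically, and we find the sharp constant. The criterion also shows that the radius is not a semialgebraic function of the coefficients, even for second-order plants.

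## 1. Introduction

The small-gain theorem gives the robust stability radius of a stable plant $g$ as $1/\|g\|_{L_\infty}$. This value is the same for linear time-invariant (LTI), time-varying and nonlinear perturbations.

The counterpart for an unstable plant is the robust instability radius (RIR), the infimal gain of a stable perturbation that stabilizes the loop. It measures the robustness of oscillations that are sustained by an unstable equilibrium [2]. Here $1/\|g\|_{L_\infty}$ is only a lower bound, and the RIR is called *exact* when it equals this bound. Hara, Kao, Khong, Iwasaki and Hori [3] showed that exactness depends on the phase change rate (PCR) at the peak-gain frequency. Their approach has since been extended to networks with LTI perturbations [4, 5].

Kao, Khong, Hara and Lin [1] developed the discrete-time theory. They consider strongly stabilizable plants with a unique peak at $\omega_p$. For $\omega_p\in(0,\pi)$, they prove that exactness requires

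$$\theta_g'(\omega_p)\ \ge\ \varrho:=\left|\frac{\sin\theta_g(\omega_p)}{\sin\omega_p}\right|, \tag{1}$$

where $\theta_g$ is the phase of $g$. They also prove that strict inequality suffices when there are two unstable poles, and that exactness always fails when there is only one.

We ask whether (1) is imposed by causality or by time invariance. The answer depends on the arithmetic of the peak frequency. When $\omega_p/\pi$ is irrational, (1) is necessary for all causal perturbations. When $\omega_p=k\pi/q$ in lowest terms, the necessary condition is $\theta_g'(\omega_p)\ge\varrho\cos(\pi/q)$. In both cases the condition, including its equality case, is sufficient for periodic perturbations if the unstable poles share one modulus. The LTI theory cannot see this effect: a real automorphism of the disk moves the peak frequency but preserves the LTI radius.

It is classical that periodic controllers can outperform LTI ones [6], and that small-gain instability tests extend beyond LTI perturbations [7]. Rational frequencies play a special role in a different problem, the phase limitations of discrete-time Zames–Falb multipliers [8, 9]. Failure of semialgebraicity is known for absolute stability of switched systems [10]. We use three established ideas: causal interpolation from partial energies [11], storage functions built from polynomial representations [12], and the relation between group delay and stored energy [13]. To our knowledge, the threshold $\varrho\cos(\pi/q)$ and the behavior of the radius near resonance are new.

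Section 2 defines the radii, and Section 3 gives two criteria for stabilization. The main results are stated in Section 4. They rest on an optimization over the phase of a sinusoid, solved in Section 5. Section 6 contains applications and Section 7 concludes. Two longer proofs are in the appendices.

## 2. Notation and Terminology

Systems are real and single-input single-output, and feedback is positive. Let $\mathcal G$ be the set of proper rational functions with no pole on the unit circle and at least one pole outside it. Let $\mathcal G^\circ\subset\mathcal G$ consist of the plants whose unstable poles all have the same modulus. It contains every plant with one unstable pole or one unstable complex pair.

Write $\|g\|=\max_\omega|g(e^{j\omega})|$ and $\theta_g(\omega)=\angle g(e^{j\omega})$. The plant has a *unique peak* at $\omega_p$ if $\omega_p$ is the only maximizer in $[0,\pi]$. We then abbreviate $\theta=\theta_g(\omega_p)$ and $\theta'=\theta_g'(\omega_p)$. The letter $C$ denotes a positive constant that may change from line to line.

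Write $g=b/a$ with $a,b$ coprime and $a$ monic of degree $\nu$, and let $\sigma$ be the forward shift. The trajectories of $g$ are parametrized by real sequences $v$:

$$u=a(\sigma)v,\qquad y=b(\sigma)v,\qquad x_t=(v_t,\dots,v_{t+\nu-1}).$$

This is a minimal realization $x_{t+1}=Ax_t+Bu_t$. Its stable and unstable subspaces are $X_s$ and $X_u$. A *free* motion is one with zero input. By reachability, any $x$ can be steered to any $x'$ in $\nu$ steps with input energy at most $C|x'-A^\nu x|^2$.

A trajectory starting at time $t_0$ is *$\gamma$-admissible* if

$$E_t^\gamma:=\sum_{t_0\le s<t}(\gamma^2y_s^2-u_s^2)\ \ge\ 0\quad\text{for all }t .$$

We allow $t_0=-\infty$ for square-summable trajectories. Suppose $u=\Delta y$, where $\Delta$ is causal and $\|\Delta y\|_2\le\gamma\|y\|_2$ on $\ell_2$. Then every closed-loop trajectory is $\gamma$-admissible, whether or not $\Delta$ is linear.

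We use three radii.

- $\rho_*(g)$ is the RIR of [1], the infimal norm of a stable LTI system that internally stabilizes $g$.
- $\rho_{\rm per}(g)$ is the infimal $\ell_2$-gain of a finite-dimensional, exponentially stable, linear periodic system that makes the loop well posed and exponentially stable.
- $\rho_{\rm c}(g)$ is the infimum of those $\gamma$ for which some $\gamma$-admissible trajectory has $x_0\in X_u\setminus\{0\}$ and $x_t\to0$.

No causal perturbation of gain below $\rho_{\rm c}(g)$ can stabilize $g$. We have

$$1/\|g\|\le\rho_{\rm c}(g)\le\rho_{\rm per}(g)\le\rho_*(g). \tag{2}$$

Only the first inequality needs proof. Take a trajectory as in the definition of $\rho_{\rm c}$. Extend it to $t<0$ by the free motion in $X_u$, and steer it to zero from a large time $T$ onward. Parseval's identity gives

$$\sum_{t<0}y_t^2+\sum_{0\le t<T}y_t^2\ \le\ \gamma^2\|g\|^2\sum_{0\le t<T}y_t^2+C|x_T|^2 .$$

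The first sum is positive by observability, so $\gamma\|g\|>1$.

## 3. Stabilization by Causal and Periodic Perturbations

### 3.1 Criterion for causal stabilization

Every admissible trajectory is produced by a linear time-varying perturbation; compare [11]. To see this, put $\xi_t=\sqrt{E_t^\gamma}$. The vectors $(\xi_t,\gamma y_t)$ and $(\xi_{t+1},u_t)$ have equal length, so there are matrices $O_t$ with

$$\begin{pmatrix}\xi_{t+1}\\u_t\end{pmatrix}=O_t\begin{pmatrix}\xi_t\\\gamma y_t\end{pmatrix},\qquad\|O_t\|\le1. \tag{3}$$

Read (3) as a system with state $\xi$, input $y$ and output $u$. From zero initial state its gain is at most $\gamma$. Its response to an initial state $\xi$ has $\ell_2$-norm at most $|\xi|$.

The next result bounds $\rho_{\rm c}$ by means of a two-sided trajectory, which need not meet $X_u$.

**Proposition 1.** *Let $g\in\mathcal G$, $\|g\|=1$ and $0<\gamma_0<1\le\gamma$. Suppose that a trajectory $v\in\ell_2(\mathbb Z)$ is $\gamma$-admissible, that $E_t^{\gamma_0}\ge0$ for all $t\le0$, and that $\sum_{t<0}y_t^2>0$. Then $\rho_{\rm c}(g)\le\gamma$.*

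*Proof.* Apply (3) at level $\gamma_0$ on the interval $I=[-n,0)$. This gives $u=\Delta y+f$ on $I$, where $\Delta$ is linear and causal, $\|\Delta\|\le\gamma_0$, and $\|f\|_2\le\xi_{-n}$.

We add two trajectories to the given one. The first is the free motion that starts at time $-n$ from minus the $X_s$-component of $x_{-n}$. Its output $e$ satisfies $\|e\|_2\le C|x_{-n}|$.

The second is the solution $\tilde v\in\ell_2(\mathbb Z)$ of $a(\sigma)\tilde v=\tilde u$, where $\tilde u$ is supported on $I$. It is free before time $-n$ and decays backward, so its state at time $-n$ lies in $X_u$. Its output on $I$ is $G\tilde u$ for a linear map $G$ with $\|G\|\le1$. Since $\|\Delta G\|\le\gamma_0<1$, we can choose $\tilde u$ to solve

$$\tilde u=\Delta(G\tilde u+e)-f,\qquad \|\tilde u\|_2\le\frac{\|e\|_2+\|f\|_2}{1-\gamma_0}.$$

The sum $(u',y',x')$ of the three trajectories starts in $X_u$ at time $-n$. It satisfies $u'=\Delta y'$ on $I$, so it is $\gamma_0$-admissible there. As $n\to\infty$, we have $x_0'\to x_0$, and $(u',y')$, extended by zero, tends to $(u,y)$ in $\ell_2$ of the negative half-line.

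Fix $\gamma'>\gamma$. For every $t\ge0$, the original trajectory has

$$E_t^{\gamma'}\ \ge\ 2\epsilon:=(\gamma'^2-\gamma^2)\sum_{s<0}y_s^2>0 .$$

Choose $T$ so that all states near $x_T$ can be steered to zero with input energy less than $\epsilon$. Continue the new trajectory with the original input on $[0,T)$, and then steer it to zero. For large $n$, its energy $E_t^{\gamma'}$ exceeds $\epsilon$ on $[0,T]$. It is therefore $\gamma'$-admissible throughout.

If its initial state is zero, replace that state by a small nonzero vector in $X_u$ and recompute the final steering. Each inequality $\sum u_s'^2\le\gamma'^2\sum y_s'^2$ up to time $T$ is either strict or has zero left-hand side, so it survives this change. Hence $\rho_{\rm c}(g)\le\gamma'$. ∎

### 3.2 Criterion for periodic stabilization

The radius $\rho_{\rm c}$ concerns a single unstable initial state. On $\mathcal G^\circ$, handling one such state is enough.

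**Proposition 2.** *If $g\in\mathcal G^\circ$, then $\rho_{\rm per}(g)=\rho_{\rm c}(g)$.*

The proof is in Appendix A. On $\mathcal G^\circ$, the common value is therefore also the RIR against all causal perturbations, nonlinear ones included.

## 4. Main Results

### 4.1 Conditions for exact RIR

For a plant with a unique peak at $\omega_p$, and with $\varrho$ as in (1), define

$$\tau(g)=\begin{cases}0,&\omega_p\in\{0,\pi\},\\[2pt] \varrho\cos(\pi/q),&\omega_p=k\pi/q,\quad 0<k<q,\quad \gcd(k,q)=1,\\[2pt] \varrho,&\omega_p/\pi\text{ irrational}.\end{cases}$$

**Theorem 1.** *Let $g\in\mathcal G$ have a unique peak at $\omega_p\in[0,\pi]$.*

*(I) $\rho_{\rm c}(g)=1/\|g\|$ if and only if $\theta_g'(\omega_p)\ge\tau(g)$.*

*(II) If $g\in\mathcal G^\circ$, then $\rho_{\rm per}(g)=1/\|g\|$ if and only if $\theta_g'(\omega_p)\ge\tau(g)$.*

*Proof.* Statement (I) is proved in Section 5. Statement (II) follows from (I) and Proposition 2. ∎

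**Remark 1.** The theorem allows degenerate peaks and any number of unstable poles, and it does not require parity interlacing. By (2), the condition $\theta'\ge\tau(g)$ is necessary for exactness of $\rho_{\rm per}$ outside $\mathcal G^\circ$ as well.

**Remark 2.** Sufficiency in (II) does need a hypothesis on the poles. For $g=1/(z-2)+1/(z-10)$, statement (I) gives $\rho_{\rm c}=1/\|g\|=9/10$. If $(u_t,y_t)$ is $\gamma$-admissible, summation by parts shows that $6^{-t}(u_t,y_t)$ is too. The latter is a trajectory of $g(6z)$, which lies in $\mathcal G$ and has norm at most $1/2$. Applying (2) to that plant gives $\rho_{\rm per}(g)\ge2$.

### 4.2 The RIR near a resonance

When $\varrho\cos(\pi/q)<\theta'<\varrho$, exactness depends on the peak frequency being rational. The next theorem gives the cost of a small detuning.

**Theorem 2.** *Let $g_0\in\mathcal G$ have a unique peak at $\omega_0=k\pi/q$, where $0<k<q$ and $\gcd(k,q)=1$. With $\theta'$ and $\varrho$ evaluated for $g_0$, assume*

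$$\kappa:=-\frac{d^2}{d\omega^2}\ln|g_0(e^{j\omega})|\Big|_{\omega_0}>0,\qquad \varrho\cos\frac\pi q<\theta'<\varrho .$$

*Let $\alpha\in(0,\pi/2)$ be the unique solution of*

$$\frac{\pi/2+\alpha}{\cos\alpha}=\frac\pi q+\arcsin\frac{\theta'}{\varrho}. \tag{4}$$

*Let the coefficients of $g$ tend to those of $g_0$, with the order fixed, and let $\omega_p$ be the peak frequency of $g$. Then*

$$\rho_{\rm c}(g)\,\|g\|=1+\Big(\frac\kappa2\cos^2\alpha+o(1)\Big)(\omega_p-\omega_0)^2. \tag{5}$$

*For $g\in\mathcal G^\circ$, the same formula holds for $\rho_{\rm per}(g)$.*

The proof is in Appendix B.

**Remark 3.** One might expect the radius near resonance to be $1/|g(e^{j\omega_0})|$, which would give (5) with $\alpha=0$. The true value is smaller. The near-optimal trajectories let their phase drift across a bounded interval while their amplitude rises and falls, and this drift recovers part of the detuning.

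## 5. Phase Change Rate and Stored Energy

Scaling $g$ scales all three radii inversely and leaves $\theta'$ and $\varrho$ unchanged. In this section, $g\in\mathcal G$ has a unique peak and $\|g\|=1$.

### 5.1 Problem reformulation and results

Put $m(z)=z^2-2z\cos\omega_p+1$ if $0<\omega_p<\pi$, and $m(z)=z-e^{j\omega_p}$ otherwise. On the unit circle, $|a|^2-|b|^2$ is a polynomial in $\cos\omega$. It is nonnegative and vanishes only at $\cos\omega_p$. Hence

$$|a|^2-|b|^2=|m|^{2\mu}R(\omega), \tag{6}$$

where $\mu\ge1$ and $R$ is a strictly positive cosine polynomial of degree at most $N=\nu-\mu\deg m$.

There is a real positive definite matrix $S$ with $R(\omega)=\sum_{i,l=0}^NS_{il}e^{j(l-i)\omega}$. To obtain it, apply the Fejér–Riesz theorem to $R-(N+1)\epsilon$ for small $\epsilon>0$, and add $\epsilon I$ to the resulting rank-one matrix. Define

$$w=m(\sigma)^\mu v,\qquad d_t=\sum_{i,l=0}^NS_{il}\,w_{t+i}w_{t+l}\ \ge0 .$$

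Let $\hat x(c)$ be the state at time $0$ of the sinusoid $v_t=\operatorname{Re}\big(ce^{j\omega_pt}/a(e^{j\omega_p})\big)$. Its state at time $t$ is $\hat x(ce^{j\omega_pt})$. When $\omega_p\in\{0,\pi\}$, we take $c$ real.

**Lemma 1.** *There is a quadratic form $V$, positive definite on $X_u$, such that every trajectory satisfies*

$$V(x_{t+1})-V(x_t)=y_t^2-u_t^2+d_t. \tag{7}$$

*If $\omega_p\in\{0,\pi\}$, then $V(\hat x(c))=\theta'c^2$. Otherwise,*

$$V(\hat x(c))=\frac{|c|^2}{2}\Big[\theta'+\frac{\sin\theta}{\sin\omega_p}\cos(2\arg c+\theta-\omega_p)\Big]. \tag{8}$$

*Proof.* The right side of (7) is a quadratic form in $v_t,\dots,v_{t+\nu}$. By (6), for each lag $l$, the coefficients of the products $v_{t+i}v_{t+i+l}$ sum to zero over $i$. The form is therefore a linear combination of the differences $v_{t+i+1}v_{t+i+l+1}-v_{t+i}v_{t+i+l}$ with $i+l<\nu$. This defines $V$.

For nonzero $x_0\in X_u$, sum (7) along the backward free motion. This gives $V(x_0)\ge\sum_{t<0}y_t^2>0$.

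Next take $v_t=\operatorname{Re}(cz^t/a(z))$, where $z=re^{j\omega_p}$ and $r$ is slightly greater than one. Summing (7) over $t<0$ gives

$$V(x_0)=\frac{|c|^2}{2}\,\frac{|g(z)|^2-1}{r^2-1}+\frac12\operatorname{Re}\Big(c^2\,\frac{g(z)^2-1}{z^2-1}\Big)+\sum_{t<0}d_t .$$

Let $r\downarrow1$. Since $|w_t|\le C(r-1)r^t$, the last sum tends to zero. By the Cauchy–Riemann equations, $(|g(z)|^2-1)/(r^2-1)\to\theta'$. The quotient $(g(z)^2-1)/(z^2-1)$ tends to $e^{j(\theta-\omega_p)}\sin\theta/\sin\omega_p$ for an interior peak, and to $\theta'$ for a peak at $0$ or $\pi$. ∎

**Lemma 2.** *The number*

$$\max_{|c|=1}\ \inf_{t\in\mathbb Z}V\big(\hat x(ce^{j\omega_pt})\big)$$

*equals $(\theta'-\tau(g))/2$ for an interior peak, and equals $\theta'$ otherwise. For each $c$, the infimum is also the lower limit as $t\to\infty$.*

*Proof.* The case $\omega_p\in\{0,\pi\}$ is immediate. For an interior peak, use (8). If $\omega_p/\pi$ is irrational, the angles $2\omega_pt$ are dense modulo $2\pi$, so the cosine has lower limit $-1$ for every $c$.

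If $\omega_p=k\pi/q$, these angles run periodically through $q$ equally spaced points. After any rotation, one of the points is within $\pi/q$ of $\pi$. The best rotation puts $\pi$ midway between two of them, and the least cosine is then $-\cos(\pi/q)$. ∎

These lemmas explain the threshold. Along a sinusoid, the energy $V$ has mean proportional to $\theta'$ and ripple proportional to $\varrho$. An LTI perturbation acts on all phases of the sinusoid alike. A time-varying perturbation can select one phase, and at a rational frequency it can place the trough of the ripple between two samples.

For a given $\gamma$, set $H_t=V(x_t)-E_t^\gamma$. By (7),

$$H_{t+1}-H_t=d_t-(\gamma^2-1)y_t^2, \tag{9}$$

and $\gamma$-admissibility means that $H_t\le V(x_t)$ for all $t$.

### 5.2 Proof of necessity in Theorem 1(I)

Suppose $\theta'<\tau(g)$. Let $Z$ be the finite-dimensional space of real solutions of $m(\sigma)^\mu v=0$. Every nonzero element of $Z$ satisfies

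$$x_t=t^i\big(\hat x(ce^{j\omega_pt})+O(1/t)\big)$$

for some $i\ge0$ and $c\ne0$. By Lemma 2, $V(x_t)<0$ for some $t\ge0$. By compactness of the unit sphere of $Z$, there is an $L\ge1$ such that this always happens for some $t\le L$.

Consider a segment $\mathbf v=(v_0,\dots,v_{L+\nu-1})$. If $d_0=\dots=d_{L-1}=0$, the segment extends to an element of $Z$, because $S$ is positive definite. Compactness and homogeneity therefore give $\epsilon_0>0$ such that every segment satisfies

$$\sum_{t=0}^{L-1}d_t+\max\{0,-V(x_0),\dots,-V(x_L)\}\ \ge\ \epsilon_0|\mathbf v|^2. \tag{10}$$

Fix $C$ with $\sum_{t=0}^{L-1}y_t^2\le C|\mathbf v|^2$, and let $\gamma^2=1+\epsilon_0/(2C)$. Take a $\gamma$-admissible trajectory with $H_0>0$. By (9),

$$V(x_t)\ge H_t\ge-\tfrac12\epsilon_0|\mathbf v|^2\qquad(0\le t\le L).$$

Then (10) gives $\sum_{t=0}^{L-1}d_t\ge\epsilon_0|\mathbf v|^2/2$, and (9) gives $H_L\ge H_0$. Repeating the argument on successive blocks yields $V(x_{iL})\ge H_{iL}\ge H_0$ for all $i$. So $x_t$ does not tend to zero.

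Every trajectory from $X_u\setminus\{0\}$ has $H_0=V(x_0)>0$. Hence $\rho_{\rm c}(g)\ge\gamma>1$. ∎

### 5.3 Proof of sufficiency in Theorem 1(I)

*The case $\theta'>\tau(g)$.* Fix $\gamma>1$ and a maximizer $c$ from Lemma 2. Put

$$v_t=\chi_t\operatorname{Re}\big(ce^{j\omega_pt}/a(e^{j\omega_p})\big),\qquad\chi_t=e^{-\epsilon|t|}.$$

On a window of fixed length around $t$, the sequence $v/\chi_t$ differs from the sinusoid by $O(\epsilon)$. Thus, for small $\epsilon$ and with $C$ independent of $\epsilon$ and $t$,

$$V(x_t)\ge\chi_t^2/C,\qquad d_t\le C\epsilon^2\chi_t^2,\qquad \chi_t^2/C\le y_{t-1}^2+y_t^2\le C\chi_t^2 .$$

Summing (7) from $-\infty$ gives

$$E_t^\gamma=V(x_t)+\sum_{s<t}\big((\gamma^2-1)y_s^2-d_s\big).$$

Since $\sum_{s<t}d_s\le C\epsilon^2\sum_{s<t}y_s^2$, this is nonnegative for small $\epsilon$.

For $t\le0$ we have $\sum_{s<t}\chi_s^2\le\chi_t^2/(2\epsilon)$, and hence

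$$E_t^{\gamma_0}\ge\chi_t^2\big(1/C-C\epsilon-C(1-\gamma_0^2)/\epsilon\big). \tag{11}$$

This is positive if we first take $\epsilon$ small and then take $\gamma_0<1$ close to one. Proposition 1 gives $\rho_{\rm c}(g)\le\gamma$. Together with (2), this proves $\rho_{\rm c}(g)=1$.

*The case $\theta'=\tau(g)$.* We raise the PCR with a filter of norm close to one. Hermite interpolation at $e^{\pm j\omega_p}$, with conjugate data, gives real polynomials $h_\epsilon$ in $z^{-1}$, of bounded degree, such that

$$h_\epsilon(e^{j\omega})=e^{j\epsilon(\omega-\omega_p)}+O\big((\omega-\omega_p)^{2\mu}\big).$$

Their coefficients tend to those of the constant $1$ as $\epsilon\downarrow0$. The cosine polynomial $|h_\epsilon|^2-1$ is divisible by $|m|^{2\mu}$, and the quotient tends uniformly to zero. So by (6), for small $\epsilon$, the plant $gh_\epsilon$ lies in $\mathcal G$ and has norm one and a unique peak at $\omega_p$. Its phase there is $\theta$ and its PCR is $\theta'+\epsilon$. The strict case gives $\rho_{\rm c}(gh_\epsilon)=1$.

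Given $\gamma>1$, take a $\gamma$-admissible trajectory $(u,y)$ of $gh_\epsilon$ that starts at a nonzero unstable state and converges to zero. Extend it backward by the free motion in the unstable subspace. The pair $(h_\epsilon u,y)$ satisfies $a(\sigma)y=b(\sigma)(h_\epsilon u)$, so by coprimeness it is a trajectory of $g$.

For $t<0$, its input vanishes and its output is not identically zero. Both signals tend to zero as $t\to\pm\infty$. By observability, $x_0\in X_u\setminus\{0\}$ and $x_t\to0$. Since $h_\epsilon$ is causal, the trajectory is $\gamma\|h_\epsilon\|$-admissible from time $0$. Letting $\gamma\downarrow1$ and $\epsilon\downarrow0$ gives $\rho_{\rm c}(g)=1$. ∎

## 6. Applications

### 6.1 Second-order plants with one unstable pole

For $1/4<\lambda<1$, let

$$g_\lambda(z)=\frac{z^2-\lambda}{(z-2)(z+1/2)},\qquad |g_\lambda(e^{j\omega})|^2=\frac{(1-\lambda)^2+4\lambda\sin^2\omega}{9/4+4\sin^2\omega}.$$

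The gain is strictly increasing in $\sin^2\omega$, so the unique peak is at $\pi/2$. Direct calculation gives

$$\frac1{\|g_\lambda\|}=\frac{5}{2(1+\lambda)},\qquad\theta'=\frac{1-\lambda}{1+\lambda},\qquad\varrho=\frac35 .$$

The LTI radius is $\rho_*(g_\lambda)=3/(2(1-\lambda))$. Every larger constant gain stabilizes the plant, by Rouché's theorem. Conversely, if a stable $\delta$ has smaller norm, then $(a-\delta b)/z^2$ is negative at $1$ and positive at $-1$. It therefore vanishes on the real arc joining these points through infinity, and $\delta$ does not stabilize.

Here $q=2$, so $\tau=0$ and Theorem 1 gives $\rho_{\rm per}(g_\lambda)=5/(2(1+\lambda))$. In particular, $\rho_*/\rho_{\rm per}\to\infty$ as $\lambda\to1$.

The case $\lambda=1/2$ can be checked by hand. Under $u_t=(-1)^t\gamma y_t$, the Floquet multipliers are the roots of

$$(\gamma^2-1)\zeta^2+(17/4-\gamma^2)\zeta+\gamma^2/4-1 .$$

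By the Jury test, they lie in the open unit disk for every $\gamma>5/3=1/\|g_{1/2}\|$. An LTI perturbation needs norm at least $3$.

Now move the peak by setting

$$g_{\lambda,s}(z)=g_\lambda\Big(\frac{z-s}{1-sz}\Big),\qquad0\le s<1 .$$

These plants have order two and one unstable pole. The substitution preserves $\|g\|$. Applying it to the perturbation as well shows that it preserves $\rho_*$. The new peak satisfies $\cos\omega_p=2s/(1+s^2)$, so it sweeps out $(0,\pi/2]$.

The old and new frequencies $\Omega$ and $\omega$ are related by $\tan(\Omega/2)=\frac{1+s}{1-s}\tan(\omega/2)$. Hence $d\Omega/\sin\Omega=d\omega/\sin\omega$, and $\theta'/\varrho$ does not depend on $s$. This ratio is less than one. Theorem 1 therefore shows that $\rho_{\rm per}(g_{\lambda,s})=1/\|g_{\lambda,s}\|$ if and only if

$$\omega_p=\frac{k\pi}q\ \text{ in lowest terms},\qquad\cos\frac\pi q\le\frac{5(1-\lambda)}{3(1+\lambda)}. \tag{12}$$

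Thus, as $s$ varies, the LTI radius stays constant, while the periodic radius meets the small-gain bound exactly when $\omega_p/\pi$ belongs to a Farey sequence. The order of that sequence tends to infinity as $\lambda\downarrow1/4$. For $\lambda=1/2$, the contacts are at $\omega_p=\pi/2$ and $\omega_p=\pi/3$.

**Corollary 1.** *On proper second-order plants with one unstable pole, $\rho_{\rm per}$ is not a semialgebraic function of the coefficients.*

*Proof.* Otherwise, by the Tarski–Seidenberg theorem, the set of $s\in[0,1)$ such that $\rho_{\rm per}(g_{\lambda,s})=5/(2(1+\lambda))$ for some $\lambda\in(1/4,1)$ would be a finite union of points and intervals. By (12), this set is countably infinite. ∎

In particular, no semidefinite program of fixed size, with data semialgebraic in the coefficients, has $\rho_{\rm per}$ as its optimal value on this class.

### 6.2 An unstable oscillator with computational delay

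Consider the strictly proper plant

$$g_0(z)=\frac1{z(z^2+\lambda)},\qquad\lambda>1 .$$

It has $\omega_p=\pi/2$, $1/\|g_0\|=\lambda-1$, $\varrho=1$ and $\theta'=(3-\lambda)/(\lambda-1)$. By [1], its LTI radius is exact for $\lambda<2$ and is not exact for $\lambda>2$. By Theorem 1, its periodic radius is exact if and only if $\lambda\le3$.

For $2<\lambda<3$, Theorem 2 applies with $\kappa=4\lambda/(\lambda-1)^2$, and all nearby plants of order three lie in $\mathcal G^\circ$. At $\lambda=7/3$, equation (4) gives $\alpha\approx0.377$, and the coefficient in (5) is about $2.27$.

For a peak close to $0$ or $\pi$, resonance changes the threshold very little, because $\cos(\pi/q)\ge|\cos\omega_p|$. This is the situation of the FitzHugh–Nagumo model in [1], where $\omega_p\approx0.003$. The sampled magnetic levitation model in [1] is reported there to have a unique peak at zero and a negative PCR. For that model, Theorem 1(I) shows that even nonlinear or time-varying control cannot approach the small-gain bound.

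## 7. Conclusions

For scalar plants with a unique interior peak and unstable poles of one modulus, we have characterized exactness of the instability radius under periodic and general causal perturbations. The PCR threshold equals the time-invariant one at irrational multiples of $\pi$, and is smaller by the factor $\cos(\pi/q)$ at $k\pi/q$. We have also found the leading term of the radius near a nondegenerate resonance whose PCR lies strictly between the two thresholds. Plants with several peaks, periodic exactness with unstable poles of different moduli, and the length of the period required are not treated here.

## Appendix A. Proof of Proposition 2

Fix $\gamma>\rho_{\rm c}(g)$. Write $x\leadsto x'$ if a finite $\gamma$-admissible trajectory leads from $x$ to $x'$. This relation is transitive and invariant under real scaling.

*Step 1: some nonzero $x^*\in X_u$ satisfies $x^*\leadsto0$.* Take a trajectory from $X_u\setminus\{0\}$ that converges to zero and is admissible at a level below $\gamma$. If its output vanished identically, so would its input, contradicting observability. Hence $E_t^\gamma$ eventually exceeds a positive constant. This pays for steering the state to zero at a sufficiently late time.

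*Step 2: every state satisfies $x\leadsto0$.* By observability, $\nu$ free steps from $x$ accumulate $E^\gamma_\nu\ge|x|^2/C$. Spending this energy during the next $\nu$ steps shows that, for some $\epsilon>0$,

$$|x'-A^{2\nu}x|\le\epsilon|x|\quad\Longrightarrow\quad x\leadsto x'. \tag{13}$$

Start from any $x\ne0$. One move of type (13) makes the $X_u$-component nonzero. A long free motion makes the $X_s$-component negligible in comparison, and another move removes it. So we can reach $X_u\setminus\{0\}$. If $\dim X_u=1$, Step 1 finishes the argument.

Otherwise, let $r$ be the common modulus of the unstable poles. The restriction $A_u$ of $A$ to $X_u$ is cyclic, hence similar to a companion matrix. Its characteristic polynomial is a limit of real polynomials with simple roots on $|z|=r$. Thus there is a matrix $\tilde A$ with $\|\tilde A^{2\nu}-A_u^{2\nu}\|\le\epsilon/2$ such that $U=(\tilde A/r)^{2\nu}$ is an isometry for some inner product on $X_u$.

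Measure angles in this inner product. By (13), there is $\epsilon'>0$ such that one move can apply $U$ to the direction of the state and then turn it through any angle up to $\epsilon'$. Take $n>\pi/\epsilon'$, and divide a shortest arc from the direction of $x$ to that of $U^{-n}x^*$ into $n$ equal parts, with endpoints $z_0,\dots,z_n$. Successive moves through the directions $U^iz_i$ lead to a multiple of $x^*$.

*Step 3: realization.* Given $x\ne0$, take a trajectory from $x$ to $0$ as in Step 2. Its first $\nu$ inputs are zero. Apply (3) at any level $\gamma'>\gamma$, so that $\xi_t>0$ for $t\ge\nu$.

For $t<\nu$, choose $O_t$ with zero second row. For $t\ge\nu$, exactly two orthogonal matrices satisfy (3). Their $(2,2)$ entries differ in absolute value by $2\xi_t\xi_{t+1}/(\xi_t^2+\gamma'^2y_t^2)>0$. At least one of them therefore satisfies the well-posedness condition $\gamma'g(\infty)(O_t)_{22}\ne1$.

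Start this system at $\xi=0$, and reset $\xi$ to zero after the last step. We obtain a linear feedback on a finite block of time, with gain at most $\gamma'$. Its closed-loop transition matrix $M$ on the plant state satisfies $Mx=0$.

If a product of such matrices is nonzero, append a block that annihilates a nonzero vector in its range. This lowers the rank, so at most $\nu$ blocks give the zero matrix. Repeat these blocks periodically. The resulting perturbation has gain at most $\gamma'$, and it is exponentially stable because of the resets. Every closed-loop state reaches zero in finite time. Hence $\rho_{\rm per}(g)\le\gamma'$, and (2) completes the proof. ∎

## Appendix B. Proof of Theorem 2

Normalize all plants to norm one, and put $\eta=\omega_p-\omega_0$. Near $g_0$, the peak remains unique and nondegenerate, so $\mu=1$ in (6). The objects $\omega_p$, $R$ and $X_u$ vary continuously. We can choose $S$ continuously as well, by adding to the matrix for $g_0$ a correction that is linear in the change of $R$. Then $V$ varies continuously. For $g_0$, identity (6) gives

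$$\kappa=\frac{4R(\omega_0)\sin^2\omega_0}{|a(e^{j\omega_0})|^2}. \tag{14}$$

If $\eta=0$, formula (5) follows from Theorem 1, because the strict inequality $\theta'>\tau$ persists. Assume $\eta\ne0$ from now on. All constants are uniform for $g$ near $g_0$.

Let $\Phi$ be the set of phases $\phi$ such that, for the plant $g_0$, we have $V(\hat x(e^{j(\phi+\omega_0t)}))\ge0$ for all $t$. By (8), $\Phi$ consists of $2q$ disjoint closed arcs, each of length $\pi/q-\arccos(\theta'/\varrho)$. For $0<\beta<1$, define

$$W(\beta)=\int_{-\pi/2}^{\pi/2}\frac{\beta\cos\psi\,d\psi}{2(1-\beta\cos\psi)}=\frac{\pi/2+\arcsin\beta}{\sqrt{1-\beta^2}}-\frac\pi2 .$$

This function increases from $0$ to $\infty$. Equation (4) says that $W(\sin\alpha)$ equals the length of an arc of $\Phi$. In particular, $\alpha$ exists and is unique.

### B.1 Upper bound

Fix $0<\beta<\sin\alpha$. Let $\psi(s)=-\pi/2$ for $s\le0$. For $s>0$, let $\psi'=2(1-\beta\cos\psi)$ until $\psi$ reaches $\pi/2$, and keep $\psi$ constant afterward. Let $\chi$ be a nonzero solution of

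$$\chi'=j\beta e^{j\psi}\chi .$$

Then $\chi'/\chi$ is bounded and Lipschitz, and $|\chi(s)|$ lies between two positive multiples of $e^{-\beta|s|}$. The argument of $\chi$ increases by $W(\beta)$ in total. After multiplying $\chi$ by a constant, we may therefore assume that its argument stays in a compact subset of the interior of $\Phi$.

On each of the three intervals, $(|\chi|^2\sin\psi)'=2|\chi|^2(\cos\psi-\beta)$. Hence $\int|\chi|^2\cos\psi=\beta\int|\chi|^2$, and

$$\int|\chi'-j\chi|^2=\int|\chi|^2(1+\beta^2-2\beta\cos\psi)=(1-\beta^2)\int|\chi|^2. \tag{15}$$

Consider the trajectory of $g$ given by

$$v_t=\operatorname{Re}\big(\chi(\eta t)e^{j\omega_0t}/a(e^{j\omega_0})\big).$$

By continuity, $V(x_t)\ge e^{-2\beta|\eta t|}/C$. With $\chi$ and $\chi'$ evaluated at $\eta t$, Taylor expansion gives, for $0\le i\le N$,

$$y_t=\operatorname{Re}\big(g(e^{j\omega_0})\chi e^{j\omega_0t}\big)+O(|\eta\chi|),$$

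$$w_{t+i}=\eta\operatorname{Re}\Big(\frac{2j\sin\omega_0}{a(e^{j\omega_0})}(\chi'-j\chi)e^{j\omega_0(t+i+1)}\Big)+O(\eta^2|\chi|).$$

Insert these expansions into $\sum y_t^2$ and $\sum d_t$. The oscillating terms involve sums $\sum_tf(\eta t)e^{2j\omega_0t}$ with $f$ integrable and of bounded variation. These sums are $O(1)$ by summation by parts, since $e^{2j\omega_0}\ne1$. The other leading terms are Riemann sums. Using (14) and (15), we obtain

$$\sum_ty_t^2=\frac{1+o(1)}{2|\eta|}\int|\chi|^2,\qquad \sum_td_t=\frac{|\eta|}{2}\big(\kappa(1-\beta^2)+o(1)\big)\int|\chi|^2 .$$

Take $\gamma^2=1+\Lambda\eta^2$ with $\Lambda>\kappa(1-\beta^2)$. By (9), $H_t=\sum_{s<t}(d_s-\Lambda\eta^2y_s^2)$. Its limit as $t\to\infty$ is at most $-|\eta|/C$, and its summands are bounded in absolute value by $C\eta^2e^{-2\beta|\eta s|}$. So there is $s_0>0$, independent of $g$, such that $H_t\le0$ whenever $|\eta|t\ge s_0$. For $|\eta|t<s_0$, we have

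$$H_t\le C|\eta|e^{-2\beta|\eta t|}\le V(x_t)$$

once $g$ is close enough to $g_0$. The trajectory is therefore $\gamma$-admissible.

For $t\le0$, estimate (11) holds with $\epsilon=\beta|\eta|$ and $\chi_t=e^{-\epsilon|t|}$. Proposition 1 now gives $\rho_{\rm c}(g)^2\le1+\Lambda\eta^2$. Letting $\beta\uparrow\sin\alpha$, we can take $\Lambda$ arbitrarily close to $\kappa\cos^2\alpha$.

### B.2 Lower bound

*Step 1: an auxiliary function.* Now let $\beta=\sin\alpha$. Parametrize each arc of $\Phi$ by $\psi\in[-\pi/2,\pi/2]$, with

$$\frac{d\phi}{d\psi}=\frac{\beta\cos\psi}{2(1-\beta\cos\psi)},$$

and put $F(\phi)=-\beta\sin\psi$. Then $F'=-2(1-\beta\cos\psi)$ is continuous up to the endpoints, and $F^2+(1+F'/2)^2=\beta^2$ on $\Phi$.

Extend $F$ to a $C^1$ function on the circle. The function $P(c)=|c|^2F(\arg c)$ is then $C^1$ on $\mathbb C$, and we write $dP$ for its real differential. For $\arg c\in\Phi$ and every $\zeta\in\mathbb C$,

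$$|\zeta-jc|^2-dP(c)[\zeta]\ \ge\ |c|^2\cos^2\alpha. \tag{16}$$

Indeed, if $\zeta=c(p_1+jp_2)$, the left side divided by $|c|^2$ equals

$$p_1^2+(p_2-1)^2-2p_1F-p_2F'=(p_1-F)^2+(p_2-1-F'/2)^2+1-\beta^2 .$$

*Step 2: a dissipation estimate.* Define the complex amplitude

$$c_t=\frac{a(e^{j\omega_p})}{j\sin\omega_p}\big(v_{t+1}-e^{-j\omega_p}v_t\big).$$

It is a linear function of $x_t$, since (6) forces $\nu\ge2$, and it equals $c$ at the state $\hat x(c)$. Moreover,

$$c_{t+1}-e^{j\omega_p}c_t=\frac{a(e^{j\omega_p})}{j\sin\omega_p}\,w_t. \tag{17}$$

Put $D=\sum_{t=0}^{L-1}d_t$, and let $z_t=\cos(\omega_pt+\phi)$. Shifting the summation index gives

$$\sum_{t=0}^{L-1}\sum_{i,l}S_{il}w_{t+i}z_{t+l}=R(\omega_p)\sum_{t=0}^{L-1}w_tz_t+O(\sqrt D).$$

The error is uniform in $L$ and $\phi$, because the number of boundary terms is bounded and each is $O(\sqrt D)$ by positive definiteness of $S$. With $z$ in place of $w$, the left side equals $R(\omega_p)L/2+O(1)$. The Cauchy–Schwarz inequality, followed by maximization over $\phi$, yields

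$$\Big|\sum_{t=0}^{L-1}w_te^{-j\omega_pt}\Big|^2\le\frac{LD}{2R(\omega_p)}\big(1+O(L^{-1/2})\big).$$

Fix $0<\kappa'<\kappa$, and then fix a sufficiently large multiple $L$ of $2q$, so that $e^{j\omega_pL}=e^{j\eta L}$. By (14) and (17), every trajectory of every plant close enough to $g_0$ satisfies

$$D\ \ge\ \frac{\kappa'}{2L}\,\big|c_L-e^{j\eta L}c_0\big|^2. \tag{18}$$

*Step 3: an increasing quantity.* Let $0<\Lambda<\kappa'\cos^2\alpha$ and $\gamma^2=1+\Lambda\eta^2$. Define

$$J_t=H_t-\tfrac12\kappa'\eta P(c_t).$$

Along a $\gamma$-admissible trajectory, $J_t\le C|x_t|^2$. Take any block of length $L$ of such a trajectory, and relabel it $[0,L]$. We claim that, for $g$ close enough to $g_0$,

$$J_0>0\quad\Longrightarrow\quad J_L>J_0 .$$

Suppose not. Then there is a sequence of plants tending to $g_0$, with blocks on which $J_0>0$ and $J_L\le J_0$. The segments $(v_0,\dots,v_{L+\nu-1})$ are nonzero, since $J_0>0$. Scale them to norm one and pass to a convergent subsequence. By (9),

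$$D\le\Lambda\eta^2\sum_{t=0}^{L-1}y_t^2+\tfrac12\kappa'\eta\big(P(c_L)-P(c_0)\big). \tag{19}$$

By (18), $|c_L-c_0|\le C(|\eta|+\sqrt D)$. So (19) gives $D\le C\eta^2+C|\eta|\sqrt D$, and hence $D=O(\eta^2)$.

The limit segment is therefore a sinusoid of frequency $\omega_0$ with amplitude $c=\lim c_0\ne0$, and $\sum_{t=0}^{L-1}y_t^2\to L|c|^2/2$. Along a further subsequence, $(c_L-c_0)/(\eta L)$ converges to some $\zeta$.

From $J_0>0$ and (9), we have $V(x_t)\ge H_t\ge-C|\eta|$ on the block. The block covers a full period, so $\arg c\in\Phi$. Now combine (18) and (19), divide by $\kappa'\eta^2L/2$, and pass to the limit:

$$|\zeta-jc|^2\le\frac{\Lambda}{\kappa'}|c|^2+dP(c)[\zeta].$$

This contradicts (16), and the claim follows.

Finally, $V$ is uniformly positive definite on $X_u$ for $g$ near $g_0$. For such $g$, every $\gamma$-admissible trajectory from $X_u\setminus\{0\}$ has $J_0>0$. The claim gives $C|x_{iL}|^2\ge J_{iL}\ge J_0$ for all $i$, so the state does not tend to zero. Thus $\rho_{\rm c}(g)^2\ge1+\Lambda\eta^2$, where again $\Lambda$ can be taken arbitrarily close to $\kappa\cos^2\alpha$.

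The two bounds give $\rho_{\rm c}(g)^2=1+(\kappa\cos^2\alpha+o(1))\eta^2$, which is (5). The statement for $\rho_{\rm per}$ follows from Proposition 2. ∎
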